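# Common Lyapunov Functions Can Cost Exponentially Many Samples in Data-Driven Min-Max MPC with Integral Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven min-max model predictive control (MPC) certifies all data-consistent models with one Lyapunov function, found by semidefinite programming (SDP). A recent scheme does so for an unmeasured scalar nonlinearity described by an integral quadratic constraint (IQC). We determine how far this approach extends to static norm-bounded nonlinearities with several arguments.

Consider a single-input plant of order $n$ that, if known, would tolerate $\kappa>2$ times the given uncertainty. We exhibit such a plant, whose nonlinearity happens to vanish, for which $O(n)$ samples certify one gain for all consistent models when $\kappa$ is fixed. A common Lyapunov function of any form needs exponentially many samples, and we find the exact exponent. The SDP certificate fails for every data set if $\kappa\le 1+\sqrt n$. For trajectories from rest, this last obstruction also occurs in the original scalar scheme.

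For general plants whose state can be set freely during data collection, we construct a two-stage experiment and show that the exponent of its length has the optimal order for $\kappa\ge10$.

## 1. Introduction

In the data informativity framework, a controller has to work for every model that explains the measurements (van Waarde et al., 2020). Tractable designs usually make two relaxations. They enclose these models in an ellipsoid, and they use one Lyapunov function for all of them. One multiplier per sample improves the first relaxation (Bisoffi et al., 2021; Berberich et al., 2023). The second is known to be conservative (van Waarde et al., 2023), but it remains a target of recent experiment designs (Wang et al., 2026; Peregudin and Dinh, 2026).

Xie et al. (2026) combine both relaxations with the min-max MPC of Kothare et al. (1996). Their plant is an unknown linear system in feedback with an unmeasured scalar nonlinearity that satisfies an IQC. They name broader classes of nonlinearities as the next step. Their guarantees presuppose an initially feasible SDP, which leaves open whether enough data will make the SDP feasible, and how much is enough.

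The closest lower bounds come from worst-case identification under additive noise. Identification in the $\ell_1$ norm needs exponentially long experiments (Dahleh et al., 1993), whereas polynomial length suffices in the $H_\infty$ norm (Harrison et al., 1998). These results concern model accuracy and do not say which accuracy a controller needs. Tsiamis et al. (2022) and Zeng et al. (2023) give plants that are exponentially hard to stabilize from stochastic data by any method. We know of no earlier exponential separation between stabilization from data and its certification by a common Lyapunov function.

We prove such a separation, with the exact exponent, against all causal controllers. We also find the exact margin below which the SDP certificate fails on our example for every amount of data. Finally, we determine the order of the worst-case exponent over all plants. Suppose that there are $m$ inputs and that the nonlinearity has $p\le n$ arguments and $q$ outputs. For margins $\kappa\ge10$, and up to polynomial factors:

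- a common Lyapunov function takes $\exp\Theta(p/\kappa^2)$ freely placed samples;
- stabilization of all consistent models takes $\exp\Theta(\min\{p,m+q\}/\kappa^2)$ such samples.

Section 2 defines the three kinds of guarantee that we compare. Section 3 proves the bounds, Section 4 evaluates them on an example, and Section 5 lists what remains open.

*Notations:* We write $|x|$ for the Euclidean norm and $\|x\|_P^2=x^\top Px$. The spectral norm of $\Gamma$ is $\|\Gamma\|$, and $\|\Gamma|_V\|$ is the norm of its restriction to a subspace $V$. The standard basis vectors are $e_j$. The shift matrix $N$ satisfies $Ne_j=e_{j+1}$ for $j<n$ and $Ne_n=0$.

## 2. Problem Setup

We consider

$$x_{t+1}=A_sx_t+B_su_t+B_\omega\omega_t,\qquad z_t=Cx_t+Du_t,\qquad \omega_t=\Delta(z_t),\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $z_t\in\mathbb R^p$ and $\omega_t\in\mathbb R^q$. The matrices $B_\omega$ and $E=[C\ \ D]$ are known and have full column rank and full row rank, respectively. Both $\Theta_s=[A_s\ \ B_s]$ and the map $\Delta$ are unknown.

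**Assumption 1.** Every finite sequence $(z_t)$ satisfies $\sum_t(|z_t|^2-|\Delta(z_t)|^2)\ge0$. Equivalently, $|\Delta(z)|\le|z|$ for all $z$. The set of these maps is $\boldsymbol\Delta$.

For $p=q=1$, this is the setting of Xie et al. (2026) with the sector $[-1,1]$.

For a model $\Theta=[A\ \ B]$ and a gain $F$, let $G_{\Theta,F}(\lambda)=(C+DF)(\lambda I-A-BF)^{-1}B_\omega$. The *margin* $\mu(\Theta)$ is the supremum of $1/\|G_{\Theta,F}\|_\infty$ over all $F$ for which $A+BF$ is Schur. By the bounded real lemma, $A+BF$ is Schur with $\|G_{\Theta,F}\|_\infty<1/\nu$ if and only if some $P\succ0$ and $\sigma\ge0$ satisfy

$$\|(A+BF)x+B_\omega\omega\|_P^2-\|x\|_P^2+\sigma\big(\nu^2|(C+DF)x|^2-|\omega|^2\big)<0\quad\forall(x,\omega)\neq0.\tag{2}$$

With a known model, $\mu(\Theta_s)>1$ therefore suffices for robust stabilization.

**Example 1.** Let $x_t=(y_t,\dots,y_{t-n+1})$ and

$$y_{t+1}=a^\top x_t+u_t+\rho\,\omega_t$$

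for an arbitrary $a\in\mathbb R^n$. Thus $A_s=N+e_1a^\top$, $B_s=e_1$ and $B_\omega=\rho e_1$. We use two versions:

- (a) $z_t=x_t$ and $\rho=1/(\kappa\sqrt n)$;
- (b) $z_t=y_t$ and $\rho=1/\kappa$.

In both versions, the gain $F=-a^\top$ shows that $\mu(\Theta_s)\ge\kappa$.

The data consist of $T\ge1$ points $w_i=(x_i^d,u_i^d)$ and their exact successors $x_i^+$ under (1). With $z_i^d=Ew_i$, the consistent models form the set

$$\Sigma=\{\Theta:\ \exists\Delta\in\boldsymbol\Delta\text{ with }x_i^+=\Theta w_i+B_\omega\Delta(z_i^d)\ \forall i\}.$$

Weights $\tau_i\ge0$ give the outer approximation

$$\Sigma_\tau=\Big\{\Theta:\ \exists(\omega_i)\text{ with }x_i^+=\Theta w_i+B_\omega\omega_i\ \forall i,\ \ \sum_i\tau_i(|z_i^d|^2-|\omega_i|^2)\ge0\Big\}.$$

We compare three properties of the data. In (V) and (C), the closed loop is subject to arbitrary $\omega_t$ with $|\omega_t|\le|z_t|$.

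- **(S), SDP certificate.** There are $\tau$, $F$, $P\succ0$ and $\sigma\ge0$ such that (2) holds with $\nu=1$ for all $\Theta\in\Sigma_\tau$.
- **(V), varying model.** Some causal controller $u_t=\pi_t(x_0,\dots,x_t)$ achieves $x_t\to0$ for all $x_0$ near the origin and all sequences $\Theta_t\in\Sigma$.
- **(C), constant model.** Some gain $u_t=Fx_t$ achieves exponential stability for each constant $\Theta\in\Sigma$.

**Remark 1.** The min-max problem of Xie et al. (2026) keeps the model constant, as in (C). For $p=q=1$ and unit weights, $\Sigma_\tau$ is the set described by the matrix inequality in their Lemma 1. Feasibility of their SDPs implies (S), by dropping the stage cost and the data-multiplier term. Free weights correspond to one multiplier per sample. Any Lyapunov function that decreases uniformly over $\Sigma\times\boldsymbol\Delta$ implies (V), whether it is quadratic, polyhedral or the value function of an MPC scheme.

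## 3. Data requirements of min-max MPC with IQCs

Section 3.1 describes $\Sigma$. Sections 3.2 and 3.3 give the limits of (S) and (V) on Example 1. Section 3.4 constructs short experiments for (C), and Section 3.5 treats the worst case over all plants.

### 3.1 Data-driven system characterization

We call $w_1,\dots,w_{n+m}$ *basis samples* if they form a basis with $Ew_i=e_i$ for $i\le p$ and $Ew_i=0$ for $i>p$. They define a rough model $\Theta_0=[A_0\ \ B_0]$ through $\Theta_0w_i=x_i^+$.

**Lemma 1.**

i) If $x_i^+=\Theta w_i$ and $|\Gamma z_i^d|\le|z_i^d|$ for all $i$, then $\Theta+B_\omega\Gamma E\in\Sigma$.

ii) Suppose that the data contain basis samples. Then any two elements of $\Sigma\cup\{\Theta_0\}$ differ by a matrix $B_\omega\Gamma E$. If both lie in $\Sigma$, then $|\Gamma z_i^d|\le2|z_i^d|$ for all $i$.

**Proof.** For i), take $\Delta(z)=-\Gamma z$ where $|\Gamma z|\le|z|$, and $\Delta(z)=0$ elsewhere.

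For ii), let $(\Theta,\Delta)$ and $(\Theta',\Delta')$ explain the basis samples, where $\Theta_0$ is paired with the zero map. Let $\Gamma$ have the columns $\Delta'(e_i)-\Delta(e_i)$. Since $\Delta(0)=\Delta'(0)=0$, the matrices $\Theta-\Theta'$ and $B_\omega\Gamma E$ agree on the basis. If both pairs explain all samples, injectivity of $B_\omega$ gives $\Gamma z_i^d=\Delta'(z_i^d)-\Delta(z_i^d)$. ∎

### 3.2 The limit of the SDP certificate

The first theorem gives a barrier that does not depend on the length of the data.

**Theorem 1.** Let the data be generated by Example 1 with $\Delta=0$. In version (a), allow arbitrary samples and weights. In version (b), let the data be one trajectory starting at the origin, with weights that are nonincreasing in time. Then (S) implies

$$\kappa>1+\sqrt n.$$

Conversely, if $a=0$ and $\kappa>1+\sqrt n$, an impulse response of length $n+1$ satisfies (S) with unit weights in both versions.

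**Proof.** Let $Y=\sum_i\tau_ix_i^d(x_i^d)^\top$ and $g=\sum_i\tau_i|z_i^d|^2$. The set $\Sigma_\tau$ contains $[A_s+\rho e_1\theta^\top\ \ B_s]$ whenever $\theta^\top Y\theta\le g$. Inequality (2) bounds these models, so $Y\succ0$ and $g>0$. With $M=\kappa^2\rho^2gY^{-1}$, the term $\rho\theta^\top x$ can take both values $\pm\|x\|_M/\kappa$.

In version (a), $\kappa^2\rho^2g=\operatorname{tr}Y/n$. In version (b), the zero initial state and the monotone weights give

$$Y_{jj}=\sum_t\tau_ty_{t-j+1}^2\le Y_{11}=g,$$

so $\kappa^2\rho^2g\ge\operatorname{tr}Y/n$. In both cases, the inequality of arithmetic and geometric means yields $\det M\ge1$.

Let $L_j=e_j+\operatorname{span}\{e_1,\dots,e_{j-1}\}$ and $d_j(M)=\min_{x\in L_j}\|x\|_M^2$. These numbers are the ratios of consecutive leading principal minors, so $\prod_jd_j(M)=\det M$. Define $d_j(P)$ in the same way, let $x^{(j)}\in L_j$ attain it, and set $d_{n+1}(P)=0$.

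For $j<n$ and any $F$, the vector $(A_s+B_sF)x^{(j)}$ lies in $L_{j+1}$. Put $\bar\omega=1/(\rho\kappa\sqrt n)$. Evaluate (2) at $x^{(j)}$ with

$$(\rho\theta^\top x^{(j)},\omega)=\pm(\|x^{(j)}\|_M/\kappa,\ \bar\omega).$$

Averaging over the two signs cancels the cross term and gives

$$d_{j+1}(P)-d_j(P)+\frac{P_{11}}{\kappa^2}\Big(\sqrt{d_j(M)}+\frac1{\sqrt n}\Big)^2+\sigma\big(|Cx^{(j)}|^2-\bar\omega^2\big)<0.$$

The terms multiplying $\sigma$ have a nonnegative sum over $j$. Indeed, in version (a) we have $|x^{(j)}|\ge1=\bar\omega$, and in version (b) we have $|Cx^{(1)}|^2=1=n\bar\omega^2$. Summing and using $d_1(P)=P_{11}$, we obtain

$$\kappa^2>\sum_{j=1}^n\Big(\sqrt{d_j(M)}+\frac1{\sqrt n}\Big)^2\ge n\Big((\det M)^{1/(2n)}+\frac1{\sqrt n}\Big)^2\ge(1+\sqrt n)^2.$$

For the converse, the samples are $(0,1),(e_1,0),\dots,(e_n,0)$. Take $F=0$, $c=1/(1+\sqrt n)$ and $\sigma=c\kappa^2\rho^2$. Every model in $\Sigma_\tau$ has the successor $Nx+y^+e_1$ with $|y^+|\le|x|/\kappa+\rho|\omega|$. By the Cauchy–Schwarz inequality,

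$$|y^+|^2\le\frac{1+\sqrt n}{\kappa^2}\Big(\frac{|x|^2}{\sqrt n}+\kappa^2\rho^2\omega^2\Big)<\frac{c|x|^2}{\sqrt n}+\sigma\omega^2$$

for $(x,\omega)\ne0$. The solution of $P-N^\top PN=cI/\sqrt n+\sigma C^\top C$ is diagonal and positive definite, with $P_{11}=c\sqrt n+c=1$. For this $P$, the last inequality is (2). ∎

Version (b) lies within the setting of Xie et al. (2026). For $\kappa\le1+\sqrt n$, their SDPs are therefore infeasible after every experiment from rest. In this version, better use of the data can remove the obstacle. For the impulse response above and $u=0$, all models in $\Sigma$ obey $|y_{t+1}|\le2|y_t|/\kappa$, so (V) holds for $\kappa>2$. In version (a), any such repair needs exponentially many samples, as we show next.

### 3.3 The limit of common Lyapunov functions

For $0\le\alpha<1$, define

$$\varphi(\alpha)=\tfrac{1+\alpha}2\ln(1+\alpha)+\tfrac{1-\alpha}2\ln(1-\alpha)=\sup_{t\ge0}(t\alpha-\ln\cosh t)\ge\alpha^2/2.$$

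The same function governs $\ell_1$ identification in Dahleh et al. (1993), and Step 4 below follows their use of random sign vectors. The main difficulty here is the lower bound, because the controller may steer the state into directions that were measured well. We prevent this with a potential function in the style of Erdős and Selfridge (1973) and Miller (2012).

**Theorem 2.** Let $\kappa>2$. Let $T_n$ be the smallest size of a data set that is generated by Example 1(a) with $\Delta=0$ and has property (V). If $\varepsilon:=(\kappa+1)\sqrt{2\ln(6n)/n}<1$, then

$$T_n>\frac1{12n}\exp\Big(n\,\varphi\Big(\frac{1-\varepsilon}{\kappa-1+\varepsilon}\Big)\Big).\tag{3}$$

Moreover, for fixed $\kappa$,

$$\lim_{n\to\infty}\frac{\ln T_n}{n}=\varphi\Big(\frac1{\kappa-1}\Big).\tag{4}$$

**Proof.** Let $\alpha=(1-\varepsilon)/(\kappa-1+\varepsilon)$, so that $(1-\varepsilon)(1+1/\alpha)=\kappa$. Suppose that $T\le e^{n\varphi(\alpha)}/(12n)$.

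*Step 1: States at which the uncertainty is large.* Choose unit vectors $v_i$ with $x_i^d\in\mathbb Rv_i$, and define

$$K=\{\theta:\ |\theta|\le1/\alpha,\ |\theta^\top v_i|\le1\ \forall i\},\qquad \mathcal B=\Big\{x:\ \max_{\theta\in K}\theta^\top x+|x|\le\kappa\sqrt n\Big\}.$$

The set $\mathcal B$ is a neighborhood of the origin. By Lemma 1, $[A_s+\rho e_1\theta^\top\ \ B_s]\in\Sigma$ for all $\theta\in K$.

The set $K$ is convex and symmetric. If $x_t\notin\mathcal B$, we can therefore choose $\theta\in K$ and $|\omega_t|\le|x_t|$ such that $\rho(\theta^\top x_t+\omega_t)$ equals either of $\pm1$. Both successors

$$x_{t+1}=Nx_t+(c_t\pm1)e_1,\qquad c_t=a^\top x_t+u_t,\tag{5}$$

are then possible.

*Step 2: Random signs rarely end in $\mathcal B$.* Run the recursion (5) for $n$ steps from any state, with independent uniform signs. Let each $c_t$ be any function of the earlier signs. The final state is $x=c+s$, where $c$ and $s$ list the offsets and the signs in reverse order. We claim that

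$$\Pr(x\in\mathcal B)\le1/(3n).\tag{6}$$

Concavity of $\xi\mapsto\ln\cosh\sqrt\xi$ gives $\mathbb E\exp(t\sqrt n\,s^\top v_i)\le\cosh^nt$. By Markov's inequality and a union bound, the event

$$\mathcal E_1=\{\max_i|s^\top v_i|\ge\alpha\sqrt n\}$$

has probability at most $2Te^{-n\varphi(\alpha)}\le1/(6n)$.

Successive conditioning and $\cosh\xi\le e^{\xi^2/2}$ give $\mathbb E\exp(-t\,s^\top c-t^2|c|^2/2)\le1$. With $t=\varepsilon/(\kappa+1)^2$, it follows that the event

$$\mathcal E_2=\{s^\top c\le-\varepsilon n,\ |c|\le(\kappa+1)\sqrt n\}$$

has probability at most $\exp(-\varepsilon^2n/(2(\kappa+1)^2))=1/(6n)$.

Suppose that $x\in\mathcal B$ and neither event occurs. Then $|c|\le|x|+|s|\le(\kappa+1)\sqrt n$, and hence $s^\top x=n+s^\top c>(1-\varepsilon)n$. Also, $s/(\alpha\sqrt n)\in K$. Therefore

$$\max_{\theta\in K}\theta^\top x+|x|\ge\Big(\frac1\alpha+1\Big)\frac{s^\top x}{\sqrt n}>\kappa\sqrt n.$$

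This contradiction proves (6).

*Step 3: Suitable signs avoid $\mathcal B$ forever.* Let $g_0$ be the indicator function of $\mathcal B$, and define

$$g_{j+1}(x)=\max_{c\in\mathbb R}\ \tfrac12\sum_\pm g_j\big(Nx+(c\pm1)e_1\big).$$

The maximum exists because $g_j$ takes finitely many values. The number $g_j(x)$ is the largest probability with which a controller can be in $\mathcal B$ after $j$ random signs. Thus $g_n\le1/(3n)$ by (6).

Put $\beta=1+1/n$ and $W=\sum_{j=0}^{n-1}\beta^jg_j$. Since $\beta^n<3$, every $c$ satisfies

$$\tfrac12\sum_\pm W\big(Nx+(c\pm1)e_1\big)\le\sum_{j=0}^{n-1}\beta^jg_{j+1}(x)\le\frac{W(x)+1/n}{1+1/n}.$$

If $W(x_t)<1$, then $x_t\notin\mathcal B$, so both successors in (5) are possible. By the last inequality, one of them again has $W<1$.

If $|e_1^\top x_0|>\kappa\sqrt n$, this entry remains in the state for $n-1$ steps, so $W(x_0)=0$. Against any causal controller, the trajectory can then be kept outside $\mathcal B$ forever. The uncertain dynamics are homogeneous and the controller is arbitrary, so rescaling shows that convergence fails from every $x_0$ with $e_1^\top x_0\ne0$. Hence (V) fails. This proves (3) and the lower bound in (4).

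*Step 4: The exponent is attained.* Now fix any $\alpha>1/(\kappa-1)$ and $\eta>0$ with $\alpha+2\eta<1$. Let $j=\lfloor(1-\alpha-2\eta)n/2\rfloor$.

Given $\theta$ with $\|\theta\|_1=1$, consider the sign vectors $s$ that differ from a fixed sign pattern of $\theta$ in exactly $j$ places. On these vectors, $\theta^\top s$ is at most $1$ and has mean $1-2j/n\ge\alpha+2\eta$. At least a fraction $\eta$ of them therefore satisfy $\theta^\top s\ge\alpha+\eta$. A uniform sign vector satisfies this inequality with probability at least

$$\eta\,2^{-n}\binom nj=\exp(-n\varphi(\alpha+2\eta)+o(n)).$$

The $\ell_1$ unit sphere has an $\eta$-net in the $\ell_1$ norm with at most $(3/\eta)^n$ points. A union bound over this net shows that there are $\exp(n\varphi(\alpha+2\eta)+o(n))$ sign vectors $s_i$ with $\max_i\theta^\top s_i\ge\alpha\|\theta\|_1$ for all $\theta$. In particular, they span $\mathbb R^n$.

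Sample $(0,1)$ and all $(s_i,0)$. Every consistent model is then $[A_s+\rho e_1\theta^\top\ \ B_s]$ with $|\theta^\top s_i|\le\sqrt n$, so $\|\theta\|_1\le\sqrt n/\alpha$. The gain $F=-a^\top$ gives

$$|y_{t+1}|\le b^n\|x_t\|_\infty,\qquad b:=\big((1+1/\alpha)/\kappa\big)^{1/n}<1.$$

The common Lyapunov function $\max_lb^l|e_l^\top x|$ contracts by the factor $b$ in each step, so (V) holds. Letting $\alpha\downarrow1/(\kappa-1)$ and $\eta\downarrow0$ proves (4). ∎

**Remark 2.** The limit (4) is unchanged if the data must form one trajectory from rest. Every state is reachable in $n$ steps, so any $T$ samples fit into a trajectory of length $(n+1)T$.

**Remark 3.** The bound stays exponential if $\Delta$ is also known to be 1-Lipschitz. In Step 1, take the directions $v_i$ of all differences of the points $0,x_1^d,\dots,x_T^d$. For $\theta\in K$, the function $-\theta^\top x$ is 1-Lipschitz on these points and has a 1-Lipschitz extension to $\mathbb R^n$ by McShane's theorem. The right side of (3) then bounds $T(T+1)/2$. Thus IQCs that hold for all such maps cannot restore polynomial sample complexity.

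### 3.4 A two-stage experiment and its closed-loop guarantees

A principle of identification for control is that a model only needs to be accurate where the closed loop operates (Hjalmarsson, 2005). Here the rough model $\Theta_0$ already determines, at each frequency, a subspace that contains the closed-loop signal $z$ for every consistent constant model and every gain. Its dimension is at most

$$r=\min\{p,m+q\}.$$

It remains to sample these subspaces efficiently.

A set of unit vectors $v_i$ in a real subspace $V$ is *$k$-norming* if $|\theta|\le k\max_i|\theta^\top v_i|$ for all $\theta\in V$. In that case, $\|\Gamma|_V\|\le k\max_i|\Gamma v_i|$ for every matrix $\Gamma$. An orthonormal basis is $\sqrt{\dim V}$-norming. The next lemma is standard in the approximation of balls by polytopes (see Brieden et al., 2001).

**Lemma 2.**

i) For $k\ge2$, the space $\mathbb R^d$ has a $k$-norming set with at most $3d\exp(9d/k^2)$ elements.

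ii) For any $z_1,\dots,z_T\in\mathbb R^d$, some unit vector $v$ satisfies $|v^\top z_i|\le|z_i|\sqrt{2\ln(2T)/d}$ for all $i$.

**Proof.** For i), split the coordinates into at most $s=\lfloor k^2/4\rfloor$ nonempty blocks of size at most $b=\lceil d/s\rceil\le1+8d/k^2$. On the unit sphere of each block, take a maximal 1-separated set. It has at most $3^b$ points by volume comparison, and it is 2-norming for the block. Every $\theta$ has a block of norm at least $|\theta|/\sqrt s$. The union is therefore $2\sqrt s$-norming and has at most $d\,3^b$ elements.

For ii), normalize the nonzero $z_i$ and draw $v$ uniformly from the sphere. The even moments of $v^\top z_i$ are at most those of a centered Gaussian with variance $1/d$, so $\mathbb Ee^{tv^\top z_i}\le e^{t^2/(2d)}$. Jensen's inequality gives $\mathbb E\max_i|v^\top z_i|\le\ln(2T)/t+t/(2d)$. Minimize over $t>0$. ∎

The following lemma shows that $7n$ frequencies suffice, wherever the poles and zeros lie.

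**Lemma 3.** Let $H(\lambda)=C(\lambda I-A_0)^{-1}\tilde B+\tilde D$ with $A_0\in\mathbb R^{n\times n}$, and let $\mathcal Z(\lambda)=\operatorname{im}H(\lambda)\subseteq\mathbb C^p$. There are points $\lambda_1,\dots,\lambda_{7n}$ on the unit circle such that, for every matrix $\Gamma$ and all but finitely many $\lambda$ on the circle,

$$\|\Gamma|_{\mathcal Z(\lambda)}\|\le2\max_j\|\Gamma|_{\mathcal Z(\lambda_j)}\|.$$

**Proof.** The case $H=0$ is trivial. Otherwise, let $h_1,\dots,h_l$ be a maximal set of columns of $H$ that are independent over the rational functions. The coordinates of

$$\det(\lambda I-A_0)\,h_1(\lambda)\wedge\dots\wedge h_l(\lambda)$$

are minors of $\begin{bmatrix}\lambda I-A_0&-\tilde B\\C&\tilde D\end{bmatrix}$, by the Schur determinant formula. They are therefore polynomials of degree at most $n$. Dividing by their greatest common divisor gives a polynomial vector $\psi$ without zeros.

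Outside a finite set $\mathcal F$ containing the eigenvalues of $A_0$, the vector $\psi(\lambda)$ is a multiple of $b_1\wedge\dots\wedge b_l$ for an orthonormal basis $b_1,\dots,b_l$ of $\mathcal Z(\lambda)$. Contraction with a complex row vector $\theta$ is the linear map

$$\iota_\theta(b_1\wedge\dots\wedge b_l)=\sum_i(-1)^{i-1}(\theta b_i)\bigwedge_{i'\ne i}b_{i'}.$$

Consequently, $|\iota_\theta\psi(\lambda)|/|\psi(\lambda)|=\|\theta|_{\mathcal Z(\lambda)}\|$ for $\lambda\notin\mathcal F$.

By the Fejér–Riesz theorem, $|\psi|=|\chi|$ on the circle for a polynomial $\chi$ of degree $n$ whose zeros $\zeta_1,\dots,\zeta_n$ lie in the open unit disc. Zeros at the origin are added if necessary. We use the rational Bernstein inequality of Borwein and Erdélyi (1996). If $f$ is a complex polynomial of degree at most $n$ divided by $\chi$, then on the circle

$$|f'(\lambda)|\le\Phi(\lambda)\max_{|\lambda'|=1}|f(\lambda')|,\qquad\Phi(\lambda)=\sum_{i=1}^n\frac{1-|\zeta_i|^2}{|\lambda-\zeta_i|^2}.$$

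The integral of $\Phi$ over the circle is $2\pi n$. Choose $7n$ points $\lambda_j\notin\mathcal F$ that cut the circle into arcs on which $\Phi$ has integral $2\pi/7$. All but finitely many starting points allow this. Each point of the circle is joined to some $\lambda_j$ by an arc with integral at most $\pi/7<1/2$. Hence $\max|f|\le2\max_j|f(\lambda_j)|$ for every such $f$.

Apply this to $f=\eta^*\iota_{\xi^*\Gamma}\psi/\chi$ with unit vectors $\xi$ and $\eta$. At each $\lambda\notin\mathcal F$ on the circle, the maximum of $|f(\lambda)|$ over $\xi,\eta$ is $\|\Gamma|_{\mathcal Z(\lambda)}\|$, which proves the claim. ∎

These lemmas lead to the following experiment.

> **Algorithm 1: Two-stage experiment**
>
> **Input:** a number $k\ge2$ and the initial state $x_0$ of the control task. Take $x_0=0$ if only stability is required.
>
> 1. Collect basis samples and compute $\Theta_0=[A_0\ \ B_0]$.
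> 2. Apply Lemma 3 with $\tilde B=[B_0\ \ B_\omega\ \ x_0]$ and $\tilde D=[D\ \ 0\ \ 0]$.
> 3. Let $V_j\subseteq\mathbb R^p$ be spanned by the real and imaginary parts of the vectors in $\mathcal Z(\lambda_j)$.
> 4. For each $j$ and each $z$ in a $k$-norming set of $V_j$, sample a point $w$ with $Ew=z$.

We have $\dim V_j\le2r$ if $x_0=0$, and $\dim V_j\le2r+2$ in general. As in Xie et al. (2026), we use a stage cost $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ and constraints $\|x\|_{S_x}\le1$, $\|u\|_{S_u}\le1$, with positive semidefinite weights.

**Theorem 3.** Let the data come from Algorithm 1 under Assumption 1. Let $\hat\Theta\in\Sigma$, for instance $\hat\Theta=\Theta_s$.

i) Suppose that $F$ stabilizes $\hat\Theta$ with $\|G_{\hat\Theta,F}\|_\infty<1/\nu$ and $\nu>4k$. Then $F$ stabilizes every $\Theta\in\Sigma$, with $\|G_{\Theta,F}\|_\infty<1/(\nu-4k)$. In particular, $\mu(\Theta_s)>1+4k$ implies (C).

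ii) Let $\vartheta=(1+4k)/\nu<1$ and $\gamma>0$. Suppose that (2) holds for $\hat\Theta$ with $\ell(x,Fx)$ added to its left side, and that

$$\|x_0\|_P^2\le(1-\vartheta^2)\gamma,\qquad P\succeq\gamma S_x,\qquad P\succeq\gamma F^\top S_uF.$$

Then, for all $\Theta\in\Sigma$ and $\Delta\in\boldsymbol\Delta$, the trajectory from $x_0$ under $u_t=Fx_t$ satisfies the constraints and has total cost at most $\|x_0\|_P^2$.

**Proof.** By Lemma 1, $\Theta=\hat\Theta+B_\omega\Gamma E$ with $\|\Gamma|_{V_j}\|\le2k$. Since $\Gamma$ is real, the same bound holds on $\mathcal Z(\lambda_j)\subseteq V_j+\mathrm iV_j$. Lemma 3 gives

$$\|\Gamma|_{\mathcal Z(\lambda)}\|\le4k\quad\text{for almost all }|\lambda|=1.\tag{7}$$

i) Write $\hat\Theta=[\hat A\ \ \hat B]=\Theta_0+B_\omega\Gamma_0E$ and $\hat G=G_{\hat\Theta,F}$. For $\xi\in\mathbb C^q$, put $x=(\lambda I-\hat A-\hat BF)^{-1}B_\omega\xi$ and $z=\hat G(\lambda)\xi$. Then

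$$\lambda x=A_0x+B_0Fx+B_\omega(\xi+\Gamma_0z),$$

so $z\in\mathcal Z(\lambda)$. By (7), $\|\Gamma\hat G\|_\infty<4k/\nu<1$. The identity

$$\det(\lambda I-A-BF)=\det(\lambda I-\hat A-\hat BF)\det(I-\Gamma\hat G(\lambda))$$

shows that $A+BF$ is Schur. The norm bound follows from $G_{\Theta,F}=\hat G(I-\Gamma\hat G)^{-1}$. For $\nu\ge1+4k$, the bounded real lemma applied to each $\Theta$ gives (C).

ii) By i), all signals decay exponentially. They satisfy $x_{t+1}=A_0x_t+B_0u_t+B_\omega v_t$ for an exponentially decaying sequence $v$. The transform $\tilde z(\lambda)=\sum_tz_t\lambda^{-t}$ therefore equals $H(\lambda)(\tilde u(\lambda),\tilde v(\lambda),\lambda)$ and lies in $\mathcal Z(\lambda)$.

The same trajectory is generated by $\hat\Theta$ with the disturbance $\eta_t=\Gamma z_t+\omega_t$. Parseval's identity and (7) give $\|\eta\|_{\ell_2}\le\vartheta\nu\|z\|_{\ell_2}$. Summing the assumed inequality over all times yields

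$$\sum_t\ell(x_t,u_t)+\sigma\nu^2(1-\vartheta^2)\|z\|_{\ell_2}^2\le\|x_0\|_P^2.$$

Summing it only up to time $t-1$ then yields

$$\|x_t\|_P^2\le\|x_0\|_P^2+\sigma\vartheta^2\nu^2\|z\|_{\ell_2}^2\le\frac{\|x_0\|_P^2}{1-\vartheta^2}\le\gamma.$$

Both constraints follow. ∎

If $\mu(\Theta_s)>1+8k$, part i) shows that every $\hat\Theta\in\Sigma$ has margin above $1+4k$. One $H_\infty$ state-feedback design for any consistent model then provides a gain for (C).

### 3.5 Worst-case sample complexity

A *design* is a deterministic rule that selects each $w_i\in\mathbb R^{n+m}$ from $B_\omega$, $E$ and the earlier samples. It may set the state freely, so lower bounds also cover single trajectories. For $X\in\{S,V,C\}$, let $T_X$ be the least number of samples with which some design achieves property (X) for all $\Delta\in\boldsymbol\Delta$ and all plants with $\mu(\Theta_s)\ge\kappa$ and dimensions at most $n,m,p,q$.

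**Theorem 4.** Let $p\le n$, $\kappa\ge10$ and $r=\min\{p,m+q\}$.

i) $T_S=\infty$ if $\kappa\le1+\sqrt p$, and $T_S\le n+m$ if $\kappa>1+2\sqrt p$.

ii) $\frac1{12p}\exp\big(\frac{p}{10\kappa^2}\big)\le T_V\le n+m+3p\exp\big(\frac{49p}{\kappa^2}\big)$.

iii) $\frac12\exp\big(\frac r{4\kappa^2}\big)\le T_C\le n+m+42nr\exp\big(\frac{450r}{\kappa^2}\big)$. If $m=q=1$, then $T_C\le29n+1$.

iv) For $p\ge2$, a design that fixes all points $w_i$ in advance needs at least $\frac12\exp\big(\frac{p-1}{4\kappa^2}\big)$ samples for (C), even if $m=q=1$.

**Proof.** *Lower bounds in i) and ii).* Use Example 1(a) with order $p$. The claim in i) is Theorem 1. For ii), let $\varepsilon$ be as in Theorem 2. If $\varepsilon\le1/2$, the argument of $\varphi$ in (3) is at least $1/(2\kappa)$, and $\varphi(\alpha)\ge\alpha^2/2$ gives the claim. If $\varepsilon>1/2$, then $\ln(6p)>p/(10\kappa^2)$, and the claimed bound is below one.

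*Upper bounds in i) and ii).* Let $\delta>0$ with $1+\delta<\kappa$, and choose $F,P,\sigma$ satisfying (2) for $\Theta_s$ with $\nu=1+\delta$. If $\|\Gamma\|\le\delta$, then

$$|\Gamma z+\omega|^2\le(1+\delta)(\delta|z|^2+|\omega|^2).$$

Substitute $\Gamma z+\omega$ for $\omega$ in (2). This shows that $\Theta_s+B_\omega\Gamma E$ satisfies (2) with $\nu=1$, the same $F$ and $P$, and the multiplier $(1+\delta)\sigma$. The decrease of $\|x\|_P^2$ is uniform in $\Gamma$.

For ii), take basis samples together with samples whose values $z_i^d$ form a $k$-norming set of $\mathbb R^p$, where $k=3\kappa/7$. By Lemma 1, we may use $\delta=2k<\kappa-1$. Lemma 2 gives the count.

For i), take basis samples only. Use unit weights for $i\le p$, and let the other weights grow. The compact sets $\Sigma_\tau$ decrease to

$$\{\Theta_0-B_\omega\Omega E:\ \operatorname{tr}\Omega^\top\Omega\le p\}.$$

This set contains $\Theta_s$, so its elements are covered by $\delta=2\sqrt p$. Inequality (2) is an open condition on $\Theta$, so it holds on $\Sigma_\tau$ for sufficiently large finite weights.

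*Upper bounds in iii).* Apply Theorem 3 with $x_0=0$ and $k=\kappa/5$, and count the samples with Lemma 2. If $m=q=1$, then $\dim V_j\le4$. Orthonormal bases give $k=2$, so $1+4k<\kappa$, with at most $n+1+28n$ samples.

*Lower bound in iii).* Let $d=\max\{\min(p,q),\min(p,m)\}\ge r/2$, and suppose that $2T\le\exp(r/(4\kappa^2))$. For any samples with $z_i^d\in\mathbb R^d$, Lemma 2 gives a unit vector $v$ with $\kappa|v^\top z_i^d|\le|z_i^d|$ for all $i$.

If $d=\min(p,q)$, run the design on $x_{t+1}=\omega_t/\kappa$, $z_t=x_t\in\mathbb R^d$, with $\Delta=0$. This plant has margin $\kappa$. By Lemma 1 with $\Gamma=\kappa vv^\top$, the unstabilizable model $[vv^\top\ \ 0]$ is consistent.

If $d=\min(p,m)$, consider $x_{t+1}=x_t+b^\top u_t+\omega_t$ with a scalar state and $z_t=u_t\in\mathbb R^d$. Run the design with $b=0$ and $\Delta=0$, and choose $v$ for the resulting samples. By Lemma 1, the plant $b=\kappa v$ gives the same responses for some $\Delta\in\boldsymbol\Delta$, so the design collects the same data from it. The gain $F=-v/\kappa$ shows that this plant has margin at least $\kappa$. Its data are nevertheless consistent with the unstabilizable model $b=0$.

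*Part iv).* Let $z=x\in\mathbb R^p$ and $B_\omega=e_1/(\sqrt2\kappa)$. This fixes the sample points. If $2T\le\exp((p-1)/(4\kappa^2))$, Lemma 2 gives a unit vector $v\perp e_1$ with $\sqrt2\kappa|v^\top x_i^d|\le|x_i^d|$.

Take $A_s=ve_1^\top$, $B_s=e_1-v$ and $\Delta=0$. Then $A_s$ is nilpotent, and

$$G_{\Theta_s,0}(\lambda)=\frac{e_1\lambda^{-1}+v\lambda^{-2}}{\sqrt2\kappa}$$

has norm $1/\kappa$. By Lemma 1, the model $[ve_1^\top+e_1v^\top\ \ B_s]$ is consistent. It is unstabilizable, since $(e_1+v)^\top$ is a left eigenvector for the eigenvalue $1$ and annihilates $B_s$. ∎

## 4. Numerical example

We return to Example 1(a) with $\Delta=0$, where a short experiment can be written down directly. Let $g(\lambda)=(\lambda^{-1},\dots,\lambda^{-n})$, and let $L\ge2n$ be even. Sample $(0,1)$, and sample $(\operatorname{Re}g(\lambda),0)$ and $(\operatorname{Im}g(\lambda),0)$ at the $L$-th roots of unity in the closed upper half-plane. After omitting the two zero vectors, these are $L+1$ samples, and they span $\mathbb R^{n+1}$.

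Every consistent model is $[A_s+\rho e_1\theta^\top\ \ B_s]$, where $f=\theta^\top g$ satisfies $|f|\le\sqrt n$ at all $L$-th roots of unity.

We use M. Riesz's lemma (Borwein and Erdélyi, 1995). If a real trigonometric polynomial $h$ of degree at most $n$ has $h(\phi_0)=\|h\|_\infty$, then $h(\phi)\ge\|h\|_\infty\cos(n(\phi-\phi_0))$ for $|\phi-\phi_0|\le\pi/(2n)$. Applied to $h=2|f|^2-\|f\|_\infty^2$, it gives $\|f\|_\infty\le\sqrt n\sec(\pi n/(2L))$.

Suppose that $\kappa>1+\sec(\pi n/(2L))$. Then $\|\rho f\|_\infty<1$, so $F=-a^\top$ stabilizes every consistent model, and

$$\|G_{\Theta,F}\|_\infty=\Big\|\frac{\rho g}{1-\rho f}\Big\|_\infty\le\frac1{\kappa-\sec(\pi n/(2L))}<1.$$

Thus $O(n)$ samples give (C) for every fixed $\kappa>2$.

The table evaluates the proved bounds for $\kappa=2.5$ and $n=1000$. Here $L=2n$ suffices because $1+\sqrt2<2.5$. In (3), $\varepsilon\approx0.462$, and the exponent exceeds $38$.

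| Guarantee | Number of samples |
|---|---|
| (C): one gain for all consistent models | $2001$ suffice |
| (V): any common Lyapunov function, any causal controller | more than $10^{12}$ are necessary |
| (S): SDP with one multiplier per sample | no number suffices |

The last row holds for every $n\ge3$.

## 5. Conclusion

Both relaxations behind data-driven min-max MPC with IQCs have a quantifiable price. The ellipsoidal model set can require a margin of $1+\sqrt n$ regardless of the data length, even for a scalar nonlinearity when the experiment starts from rest. For nonlinearities with many arguments, better multipliers and richer common Lyapunov functions can still leave an exponential data requirement. A two-stage experiment avoids it when the numbers of inputs and uncertainty outputs are small, by using the constancy of the unknown matrices.

Several questions remain open. The constants in the exponents of Theorem 4 do not match. The general upper bounds need exact state measurements and freely placed samples. Finally, Theorem 3 ii) concerns a fixed gain and one initial state, and we have not constructed a receding-horizon scheme with the same data requirement.
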